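# EXACT VERIFICATION OF SIGMOID-LIKE NEURAL NETWORKS VIA SLIDING RELAXATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relaxation-based verifiers for sigmoid-like networks are complete only in the limit. Their order, or their number of branches, must grow as the robustness margin shrinks, and a property with zero margin may never be certified. We remove this limitation for every activation that solves a polynomial differential equation. The idea is to let the expansion point of a Taylor bound slide along an algebraic set that passes a rank test. We prove that, on bounded pre-activation ranges, finitely many such bounds certify every true semialgebraic property of a network. Moreover, each architecture has a single finite relaxation that attains the exact margin for all weights and input regions, once a fixed number of expansion points is tuned. For sigmoid, tanh, softmax and GELU networks, three explicit families of polynomial inequalities suffice. No number-theoretic conjecture is used.

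## 1 INTRODUCTION

A verifier for neural networks (NNs) is *sound* if it certifies only true properties, and *complete* if it certifies all of them. ReLU networks admit both at once, because they have an exact algebraic encoding whose size depends only on the architecture (Katz et al., 2017).

Sigmoid-like activations are transcendental, so verifiers enclose them between algebraic bounds. The Syrt framework (Anonymous, 2026) builds rational bounds of order $k$ from the inequality

$$e^y\ \ge\ e^c\,e_k(y-c),\qquad e_k(s)=\sum_{i<2k}s^i/i!, \tag{1}$$

where $c$ is a fixed expansion point. The relaxed margin converges to the true margin as $k\to\infty$, which is called *$k$-completeness*. Complete verification is left there as future work.

Convergence leaves two gaps. No single order serves all networks of an architecture, since margins can be arbitrarily small. Properties that hold with equality somewhere are not covered at all. These include robustness up to the exact radius, monotonicity, and Lyapunov conditions. For neuron-wise bounds, both gaps already occur with three neurons, even with branch and bound (Section 6).

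We close both gaps. The difficulty is that a property can be tight along a transcendental curve or surface, whereas a Taylor bound is tight at one point. We therefore let the expansion point move along an algebraic set, which we call a *slide*. Our contributions are the following.

1. We introduce sliding relaxations for all activations defined by polynomial differential equations, and prove that they imply *every* valid semialgebraic constraint on the neurons (Theorem 4.4). The activation need not have an addition law.
2. We determine the necessary slides for the exponential and the error function. This gives an explicit complete list of inequalities for sigmoid, tanh, softmax and GELU networks (Theorem 4.5).
3. We show that one relaxation per architecture and pre-activation range attains the exact margin, for all weights (Theorem 5.1).

## 2 RELATED WORK

Verifiers for sigmoid-like networks use linear bounds (Zhang et al., 2022), branch and bound (Shi et al., 2025), or rational bounds (Anonymous, 2026). Multi-neuron convex relaxations remain incomplete (Mao et al., 2026). Bounds such as (1) also underlie MetiTarski (Akbarpour & Paulson, 2010). The general completeness theorems for approximation methods need slack: they concern perturbed formulas (Gao et al., 2012) or open properties (Platzer & Qian, 2025).

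Exact verification is tied to Tarski's exponential function problem (Isac et al., 2023). Macintyre & Wilkie (1996) derive its decidability from Schanuel's conjecture, and Berarducci & Gallinaro (2026) derive an axiomatization by the least-upper-bound scheme. Neither gives a relaxation, and both concern only the exponential. The closest published result we know is by Kovalyov (2026), who studies Taylor inequalities as axioms, following Dahn & Wolter (1983). He shows that they prove every true universal sentence in which the exponential is applied to a single variable. That theorem needs neither bounded ranges nor real constants. Ours uses both, and allows any number of neurons and any polynomial differential equation.

Our proofs borrow several techniques. Combining Taylor truncation with the Łojasiewicz inequality comes from Gabrielov (1996). Induction over convex subrings is common in model theory. Lemma A.3 is a functional transcendence statement, proved by the methods of Ax (1971) and Blázquez-Sanz et al. (2021).

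## 3 PRELIMINARIES

**Activations** Neuron $i$ has a pre-activation $y_i$ in a compact interval $J_i$ and a value $z_i=\varphi_i(y_i)$, possibly a vector. We assume that $\varphi_i$ is analytic near $J_i$ and satisfies

$$\varphi_i'=F_i(y_i,\varphi_i),\qquad F_i\text{ polynomial}.$$

Examples are $e^y$, sigmoid, tanh, $(\sin y,\cos y)$, $(\arctan y,1/(1+y^2))$, and $(e^{-y^2},E(y))$ with $E(y)=\int_0^ye^{-s^2}ds$. For $n$ neurons, write $q=(y,z)\in\mathbb R^d$, $J=\prod J_i$, and

$$\Gamma=\{(y,\varphi(y)):y\in J\}.$$

The vector fields $\xi_i=\partial_{y_i}+F_i(y_i,z_i)\cdot\partial_{z_i}$ commute and are tangent to $\Gamma$. For any $c\in\mathbb R^d$, let $T_k(c;y)$ be the Taylor polynomial of degree $2k-1$ of the solution through $c$. It is a polynomial in $(c,y)$.

**Neural Networks** An architecture combines neurons with semialgebraic operations, such as affine maps, products, quotients, ReLU and normalization. An operation may be implicit, so an exponential neuron also provides a logarithm. This covers softplus, SiLU, softmax attention and GELU. A vector $w$ lists the weights and the parameters of a semialgebraic input region. It is *admissible* if all pre-activations stay in $J$ on that region.

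**Robustness** The margin $\mathcal L(w)$ is the infimum of a logit difference $f_t-f_{t'}$ over the input region. Let $S_{w,\tau}$ be the set of $q$ that, for some input in the region, are consistent with all semialgebraic operations and with $f_t-f_{t'}<\tau$. This set is semialgebraic in $(w,\tau,q)$. For admissible $w$,

$$\mathcal L(w)\ge\tau\iff S_{w,\tau}\cap\Gamma=\emptyset. \tag{2}$$

Every other universally quantified semialgebraic property has the same form.

**Tools** Semialgebraic sets may have real coefficients. We use the Tarski–Seidenberg theorem (Bochnak et al., 1998) and the following facts.

- **(F1)** If $S$ is semialgebraic, then $S\cap\Gamma$ has finitely many connected components. If a polynomial $g$ has a nonempty zero set $Y$ on $\Gamma$, then $\operatorname{dist}(q,Y)^L\le A|g(q)|$ on $\Gamma$ for some $L\ge1$ and $A$ (Bierstone & Milman, 1988).
- **(F2)** The real field with the restricted functions $\varphi_i$ and real constants is model complete, since the algebra they generate with the coordinates is closed under differentiation (Gabrielov, 1996). Thus every definable set has the form $\{w:\exists p\in\Gamma',\ (w,p)\in\Theta\}$. Here $\Theta$ is semialgebraic and $\Gamma'$ is the graph of finitely many copies of the given neurons.
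- **(F3)** A real closed field $K$ of finite positive transcendence degree over $\mathbb R$ has a largest proper convex subring $\mathcal O$. If $\mathfrak m$ is its maximal ideal, then $\mathcal O=\bar K+\mathfrak m$ for a real closed field $\bar K$ with $\mathbb R\subseteq\bar K\subset\mathcal O$ (van den Dries & Lewenberg, 1995).

## 4 SLIDING RELAXATION FOR SIGMOID-LIKE ACTIVATIONS

Fix base points $o_i\in J_i$. For $q$ near $\Gamma$, follow the $i$-th differential equation from $(y_i,z_i)$ to time $o_i$ and subtract $\varphi_i(o_i)$. The resulting vector $\lambda(q)$ is the *defect* of $q$. The pair $(y,\lambda)$ is an analytic coordinate system near $\Gamma$, in which $\xi_i=\partial_{y_i}$ and $\Gamma=J\times\{0\}$. Let $U_r$ be the tube $\{\operatorname{dist}(y,J)<r,\ \|\lambda\|_\infty<r\}$.

**Definition 4.1** (Slide)**.** Let $B$ be a connected, semialgebraic, relatively open subset of an algebraic set $\{P_1=\dots=P_s=0\}$, with the gradients of the $P_j$ independent on $B$. Let $a\in B\cap\Gamma$. Then $B$ is a *slide* with *anchor* $a$ if the following hold.

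- **(S1)** The dimension $n+\rho$ of $T_cB+\operatorname{span}(\xi_1(c),\dots,\xi_n(c))$ is the same for all $c\in B$.
- **(S2)** $B\subseteq U_r$, where $r=r(P,a)$ is chosen as follows.

By (S1), $\lambda|_B$ has constant rank $\rho$ near $a$. After permuting coordinates, its image germ is an analytic graph $\lambda''=h(\lambda')$ with $\lambda'\in\mathbb R^\rho$. We fix any $r>0$ such that the coordinates $(y,\lambda)$ are valid near $\overline{U_r}$, and $h$ is analytic near $[-r,r]^\rho$ with its graph inside the coordinate domain.

Every point of $\Gamma$ is a slide. For two equal activations, a thin part of the diagonal $\{y_1=y_2,\ z_1=z_2\}$ is a slide. So is a thin part of $\{y_1+y_2=y_3,\ z_1z_2=z_3\}$ for three exponentials. In general, most points of a slide do not lie on $\Gamma$.

A polynomial $Q$ of degree less than $2k$ is *$k$-flat at $c\in B$* if, for every multi-index $|\gamma|<2k$,

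$$(\xi^\gamma Q)(b)=O(|b-c|^{2k-|\gamma|})\quad\text{as } b\to c\text{ in }B.$$

This condition is semialgebraic in $(c,Q)$. Let $\|Q\|$ be the Euclidean norm of the coefficients. Proofs of the following statements are in Appendix A.

**Lemma 4.2** (Soundness)**.** *For every slide $B$ and every $k$ there is a constant $C$ such that each $q\in\Gamma$ satisfies*

$$|Q(q)|\le C\,\|Q\|\,|q-c|^{2k}\quad\text{for all }c\in B\text{ and all }Q\text{ that are }k\text{-flat at }c. \tag{3}$$

**Definition 4.3.** A *sliding relaxation* is the subset of a fixed compact box around $\Gamma$, with $y\in J$, cut out by finitely many constraints (3) and finitely many valid Taylor bounds $|z-T_k(a;y)|\le C|y-y(a)|^{2k}$ with $a\in\Gamma$.

A sliding relaxation is compact and semialgebraic, and it contains $\Gamma$. Its soundness is established without reference to any property of the network. Condition (S1) is algebraic. The numbers $r$ and $C$ come from Cauchy estimates for the flow and for one implicit function at the anchor. Any conservative choice of these numbers is allowed in the next theorem.

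**Theorem 4.4** (Exactness)**.** *Every semialgebraic set that is disjoint from $\Gamma$ is disjoint from some sliding relaxation.*

Equivalently, every sound semialgebraic relaxation, whether convex or not and however many neurons it couples, contains a sliding relaxation.

For common activations the slides can be eliminated. Let all intervals be $[-T,T]$, and allow two kinds of neurons:

- an *exponential* neuron has exponent $x_i=y_i$ and value $z_i=e^{x_i}$;
- a *Gaussian* neuron has exponent $x_i=-y_i^2$ and values $z_i=e^{x_i}$ and $u_i=E(y_i)$.

These generate sigmoid, tanh, softplus, SiLU, softmax and GELU. We take the box of Definition 4.3 inside $\{z>0\}$. Let $D_j(c,v)$ be the Taylor polynomial in $v$, of degree $2j-1$, of $\int_0^ve^{-2cs-s^2}ds$. Let $M_j$ bound $|E^{(2j)}|/(2j)!$ on $\mathbb R$.

For a finite set $\mathcal C\subset\mathbb R$, define $R_k(\mathcal C)$ inside the box by

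$$z^m\ge e^c\,e_j(m\cdot x-c), \tag{4}$$

$$|u_i-E(c)-e^{-c^2}D_j(c,y_i-c)|\le M_j(y_i-c)^{2j}, \tag{5}$$

$$|u_i-su_l-z_lD_j(sy_l,\,y_i-sy_l)|\le M_j(y_i-sy_l)^{2j}. \tag{6}$$

Here $1\le j\le k$, $c\in\mathcal C$, $s=\pm1$, the neurons $i,l$ are Gaussian, and $z^m=\prod z_i^{m_i}$ for $m\in\mathbb Z^n$ with $\|m\|_\infty\le k$. All three families hold on $\Gamma$ by Taylor's theorem. For $m$ a signed unit vector, (4) gives the bounds of Syrt. In (6), one neuron serves as the expansion point of another.

**Theorem 4.5** (Exactness for sigmoid and GELU)**.** *For exponential and Gaussian neurons, every semialgebraic set that is disjoint from $\Gamma$ is disjoint from some $R_k(\mathcal C)$.*

## 5 VERIFICATION APPROACH FOR NEURAL NETWORKS

**Robustness Verification Framework** We append $N$ *pinned* neurons to the architecture. Their pre-activations are constants chosen by the verifier, so together they form a point $p$ of their graph $\Gamma'$. For a relaxation $R$ of $\Gamma\times\Gamma'$, the relaxed margin is

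$$\mathcal L_R(w,p)=\sup\{\tau:\text{ no }q\in S_{w,\tau}\text{ has }(q,p)\in R\}.$$

Computing it is a semialgebraic optimization problem.

**Soundness and Completeness** One relaxation serves all instances of an architecture.

**Theorem 5.1.** *Fix an architecture and the intervals $J_i$. There are $N$ and a sliding relaxation $R$ such that*

$$\max_{p\in\Gamma'}\mathcal L_R(w,p)=\mathcal L(w)\qquad\text{for every admissible }w.$$

*For exponential and Gaussian neurons, $R$ can be taken to be some $R_k(\mathcal C)$.*

*Proof.* Since $R\supseteq\Gamma\times\Gamma'$, we always have $\mathcal L_R(w,p)\le\mathcal L(w)$. By (F2), there are $\Gamma'$ and a semialgebraic set $\Theta$ with

$$S_{w,\tau}\cap\Gamma=\emptyset\iff\exists p\in\Gamma':\ (w,\tau,p)\in\Theta.$$

Hence the semialgebraic set

$$S^*=\{(q,p):\exists w,\tau\ \ (w,\tau,p)\in\Theta,\ q\in S_{w,\tau}\}$$

misses $\Gamma\times\Gamma'$. Theorem 4.4 or 4.5 gives an $R$ that misses $S^*$. Given $w$ with finite margin, put $\tau=\mathcal L(w)$. By (2), some $p\in\Gamma'$ has $(w,\tau,p)\in\Theta$, and then $\mathcal L_R(w,p)\ge\tau$. Infinite margins are trivial. □

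The proof applies to any semialgebraic family of properties. For sigmoid and tanh networks, pinned neurons only shift the point $c$ in (4). Thus the bounds (1), applied to integer combinations of pre-activations, are exact at an order and a number of expansion points that depend only on the architecture and the range.

**Algebraic Certificates** After clearing denominators, (4)–(6) are polynomial inequalities. Theorem 4.5 and the Krivine–Stengle Positivstellensatz (Bochnak et al., 1998) therefore give the following.

**Corollary 5.2.** *For exponential and Gaussian neurons, a polynomial $f$ is nonnegative on $\Gamma\cap\{g_1\ge0,\dots,g_s\ge0\}$ if and only if $s_1f=f^{2e}+s_2$ for some $e\ge1$. Here $s_1,s_2$ are sums of squares weighted by products of the $g_i$ and the constraints of some $R_k(\mathcal C)$.*

## 6 COMPARISON WITH NEURON-WISE RELAXATION

Let $\sigma$ be the logistic sigmoid. For $\delta\ge0$, consider the network

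$$f_\delta(v)=2\sigma\!\left(\tfrac{v_1+v_2}2\right)-\sigma(v_1)-\sigma(v_2)+\delta,\qquad v\in[1,2]^2.$$

A *neuron-wise verifier* splits the square into finitely many semialgebraic pieces. On each piece, it encloses each neuron between semialgebraic functions of its own pre-activation.

**Proposition 6.1.** *The margin of $f_\delta$ is $\delta$, and $R_2(\{0\})$ attains it for every $\delta$. No neuron-wise verifier certifies $f_0\ge0$. If one certifies $f_\delta\ge0$ with $b$ pieces and rational bounds of degree at most $D$, then $b(D+1)\to\infty$ as $\delta\to0$.*

**Concluding Remarks and Limitations** Our results are existence theorems. The proofs use compactness and give no explicit bound on $k$ or $N$, and we have run no experiments. Pre-activations must be bounded. As with the constant $e^c$ in (1), a certificate contains exact activation values at finitely many points, and checking it requires the signs of polynomials in those values. This is unavoidable, since the input region may be a single point. We therefore make no claim about decidability on a Turing machine.

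## 7 CONCLUSION

For activations defined by polynomial differential equations, Taylor bounds become exactly complete once their expansion points may slide. The size of the relaxation can be chosen independently of the weights and the margin. Explicit size bounds and a practical search for slides and expansion points remain open.

## A PROOFS

### A.1 PROOF OF LEMMA 4.2

Put $G=\lambda''-h(\lambda')$ and $W=\{G=0\}$. The manifold $W$ has dimension $n+\rho$, and it contains $\Gamma$ because $h(0)=0$. The function $G$ is analytic on the connected manifold $B$ and vanishes near $a$. Hence $B\subseteq W$.

By (S1), $\lambda|_B$ has rank $\rho$ everywhere. Its image lies in the graph of $h$, so $\lambda'|_B$ is a submersion. Consequently the flow map $\Omega(\tau,b)=\exp(\tau\cdot\xi)\,b$, which has coordinates $(y(b)+\tau,\lambda(b))$, is a submersion from $\mathbb R^n\times B$ to $W$ at every $(0,c)$. Since

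$$Q(\Omega(\tau,b))=\sum_\gamma\frac{\tau^\gamma}{\gamma!}(\xi^\gamma Q)(b),$$

we obtain

$$Q\text{ is }k\text{-flat at }c\iff Q|_W=O(|\cdot-c|^{2k}). \tag{7}$$

Parametrize $W$ by $\Psi(y,\lambda')$ on the compact convex set $\{\operatorname{dist}(y,J)\le r\}\times[-r,r]^\rho$. The inverse of $\Psi$ is Lipschitz. The derivatives of $Q\circ\Psi$ of order $2k$ are bounded by a constant times $\|Q\|$. By (7), those of lower order vanish at $\Psi^{-1}(c)$. Taylor's theorem on the segment from $\Psi^{-1}(c)$ to $\Psi^{-1}(q)$ gives (3). □

### A.2 PROOF OF THEOREM 4.4

A set $R$ *tracks* a slide $B$ to order $k$ if, for every $c\in B$, we have $|G(q)|=O(|q-c|^{2k})$ for $q\in R$ near $c$. The implied constant may depend on $c$. The first lemma turns this analytic condition into an algebraic one.

**Lemma A.1.** *Let $R$ track $B$ to order $k$. For every $c\in B$ there is $\kappa>0$ such that each $q\in R$ with $|q-c|\le1/\kappa$ admits $c'\in B$ with*

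$$|q-c'|\le\kappa|q-c|,\qquad|z(q)-T_k(c';y(q))|\le\kappa|q-c|^{2k}.$$

*Proof.* Put $t=|q-c|$. Since $\lambda'|_B$ is a submersion at $c$, there is $c'\in B$ with $\lambda'(c')=\lambda'(q)$ and $|c'-c|=O(t)$. Then $|\lambda(q)-\lambda(c')|=|G(q)|=O(t^{2k})$. So $q$ is within $O(t^{2k})$ of the point with coordinates $(y(q),\lambda(c'))$. That point lies on the solution through $c'$, so its $z$-part is within $O(t^{2k})$ of $T_k(c';y(q))$. □

Call a slide *dense* if every polynomial that vanishes on $B\cap\Gamma$ vanishes on $B$.

**Proposition A.2.** *Let $\mathcal R$ be a family of compact semialgebraic subsets of $\{y\in J\}$ such that the intersection of any two members contains a member. Assume that*

1. *$\bigcap\mathcal R=\Gamma$, and*
2. *for every dense slide $B$ and every $k$, some member tracks $B$ to order $k$.*

*Then every semialgebraic set that misses $\Gamma$ misses some member of $\mathcal R$.*

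*Proof.* Semialgebraic sets over $\mathbb R$ can be evaluated in any real closed extension of $\mathbb R$. Call a point $\alpha$ over such an extension *attainable* if every semialgebraic set over $\mathbb R$ that contains $\alpha$ has a real point on $\Gamma$.

Suppose that $S$ meets every member of $\mathcal R$. By the compactness theorem, some $\alpha$ over a real closed extension lies in $S$ and in all members. It therefore suffices to show that *every point $\alpha$ lying in all members is attainable*. We use induction on the transcendence degree of $\mathbb R(\alpha)$. In degree zero, $\alpha$ is real and lies on $\Gamma$ by assumption 1.

**Step 1: Removing the finest scale.** Let $K$ be the real closure of $\mathbb R(\alpha)$, and take $\mathcal O=\bar K+\mathfrak m$ from (F3). Since $\alpha$ is bounded, there is $\beta\in\bar K^d$ with $t=|\alpha-\beta|\in\mathfrak m$. The field $\bar K$ is real closed and proper in $K$. It thus has smaller transcendence degree, and $t>0$.

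The element $t$ is smaller than every positive element of $\bar K$. Moreover,

$$\text{every positive element of }K\text{ exceeds some power of }t. \tag{8}$$

Indeed, the elements bounded by powers of $1/t$ form a convex subring strictly larger than $\mathcal O$, so they form all of $K$.

An open semialgebraic set over $\mathbb R$ that contains $\beta$ contains a ball around $\beta$ with radius in $\bar K$, and hence contains $\alpha$. So every closed one that contains $\alpha$ contains $\beta$. In particular, $\beta$ lies in all members of $\mathcal R$. By induction, $\beta$ is attainable.

**Step 2: A slide through $\beta$.** Let $e$ be the transcendence degree of $\mathbb R(\beta)$. Choose a transcendence basis among the coordinates of $\beta$. The minimal polynomials of the other coordinates give real polynomials $P_1,\dots,P_{d-e}$ that vanish at $\beta$ with independent gradients.

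Let $V$ be the $e$-dimensional manifold on which the $P_j$ vanish with independent gradients. Let $B_0\subseteq V$ be the open subset on which the dimension in (S1) is locally constant. Its complement in $V$ is semialgebraic of dimension less than $e$, so $\beta\in B_0$.

By (F1), $B_0\cap\Gamma$ has finitely many components. Pick a point $a_j$ in each, and put $r=\min_j r(P,a_j)$. Let $N$ be a finite union of open balls with $\Gamma\subseteq N\subseteq U_r$. As $\beta$ is attainable, it lies in $N$, and hence in one of the finitely many components $B$ of $B_0\cap N$. For the same reason, $B$ meets $\Gamma$. It then contains a whole component of $B_0\cap\Gamma$, and so contains some $a_j$. Thus $B$ is a slide.

If a real polynomial vanishes at $\beta$, its zero set in $B$ has dimension $e$. By analyticity,

$$g(\beta)=0\ \Longrightarrow\ g|_B=0. \tag{9}$$

If $g$ vanishes on $B\cap\Gamma$, then $B\cap\{g\ne0\}$ misses $\Gamma$, so $g(\beta)=0$. Hence $B$ is dense.

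**Step 3: Sliding the expansion point.** Fix $k$, and let $R\in\mathcal R$ track $B$ to order $k$. The conclusion of Lemma A.1 is a first-order statement about ordered fields, so it holds in $\bar K$. It gives $\kappa\in\bar K$ for the point $\beta$, and this $\kappa$ also works in $K$. Apply it to $q=\alpha$. Since $\kappa t<1$ and $\kappa^{2k}t<1$, we obtain a point $c\in B$ over $K$ with $c\equiv\beta\pmod{\mathfrak m}$ and

$$|\alpha-c|^{2k}\le t^{2k-1},\qquad|z(\alpha)-T_k(c;y(\alpha))|\le t^{2k-1}. \tag{10}$$

Every real polynomial has the same sign at $c$ as at $\beta$. If it is nonzero at $\beta$, this follows from the congruence, and otherwise from (9). Therefore $c$ is attainable.

**Step 4: Returning to the reals.** Let $S$ be a semialgebraic set over $\mathbb R$ that contains $\alpha$. Shrinking $S$, assume that $S=\{g_0=0,\ g_1>0,\dots,g_s>0\}$. By (8), there is $M$ with $g_i(\alpha)\ge t^M$ for $i\ge1$. Since $g_0(\beta)=0$, the set $Y=\Gamma\cap\{g_0=0\}$ is nonempty. Let $L$ be its exponent from (F1), and apply Step 3 with $2k-1>LM$.

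For real $\varepsilon>0$, consider the set of points $c'$ for which there exist $q$ and $0<\tau<\varepsilon$ with

$$y(q)\in J,\qquad g_0(q)=0,\qquad g_i(q)\ge\tau^M\quad(i\ge1),$$

$$|q-c'|^{2k}\le\tau^{2k-1},\qquad|z(q)-T_k(c';y(q))|\le\tau^{2k-1}.$$

This set is semialgebraic over $\mathbb R$, and it contains $c$ by (10). It therefore contains a real point $c'\in\Gamma$, with real witnesses $q$ and $\tau$.

The constants in the following estimates do not depend on $\varepsilon$. The solution through $c'$ is $\varphi$. By Taylor's theorem, $q$ is within $O(\tau^{2k-1})$ of $q^*=(y(q),\varphi(y(q)))$. Hence $g_0(q^*)=O(\tau^{2k-1})$. By (F1), some $q^{**}\in Y$ lies within $O(\tau^{(2k-1)/L})$ of $q$. For small $\varepsilon$,

$$g_i(q^{**})\ge\tau^M-O(\tau^{(2k-1)/L})>0\qquad(i\ge1).$$

So $q^{**}\in S\cap\Gamma$, and $\alpha$ is attainable. □

To prove Theorem 4.4, apply Proposition A.2 to the sliding relaxations. A point $(y,z)\notin\Gamma$ with $y\in J$ violates the Taylor bound at $(y,\varphi(y))$, which gives assumption 1. For assumption 2, let $Q$ be the Taylor polynomial at $c$, of degree $2k-1$, of a component of $G$. It is $k$-flat at $c$ by (7). So (3) implies $|G(q)|=O(|q-c|^{2k})$. □

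### A.3 PROOF OF THEOREM 4.5

The differential equations are $z_i'=z_i$ for exponential neurons, and $z_i'=-2y_iz_i$, $u_i'=z_i$ for Gaussian neurons. Choose all radii so small that $z>0$ on the tubes. An analytic change of the defect coordinates gives

$$\mu_i=\log z_i-x_i,\qquad\nu_i=u_i-e^{\mu_i}E(y_i)\quad(i\text{ Gaussian}).$$

Let $B$ be a dense slide. Let $\Lambda$ be the lattice of $m\in\mathbb Z^n$ such that $m\cdot x$ is constant on $B$. Define a linear space $V_0$ by the equations

- $m\cdot\mu=0$ for $m\in\Lambda$;
- $\nu_i=0$ whenever $y_i$ is constant on $B$;
- $\nu_i=s\nu_l$ whenever $y_i=sy_l$ on $B$, with $s=\pm1$.

In these three cases respectively, $z^m$ equals the constant $e^{m\cdot x}$, $u_i$ equals the constant $E(y_i)$, and $u_i=su_l$. These are polynomial identities on $B\cap\Gamma$, so they hold on $B$. It follows that $(\mu,\nu)$ maps $B$ into $V_0$.

**Lemma A.3.** *The map $(\mu,\nu):B\to V_0$ is a submersion.*

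*Proof.* Consider the rational forms

$$\omega_i=\frac{dz_i}{z_i}-dx_i=d\mu_i,\qquad\theta_i=du_i-z_i\,dy_i-u_i\omega_i=d\nu_i-\nu_i\,d\mu_i.$$

They satisfy $d\omega_i=0$ and $d\theta_i=\omega_i\wedge\theta_i$. By A.1, $(\mu,\nu)$ maps $B$ submersively into one manifold through the origin. Let $H\subseteq V_0$ be its tangent space there. At each $c\in B\cap\Gamma$, the forms $(\omega,\theta)$ map $T_cB$ onto $H$.

Let $Z$ be the complex Zariski closure of $B$, which is irreducible. The vanishing of a rational form on $T_cB$ is an algebraic condition on $c$. By density, a real vector $(a,b)$ lies in $H^\perp$ if and only if

$$\sum a_i\omega_i+\sum b_i\theta_i=0\quad\text{on }Z. \tag{11}$$

We must show that every such vector annihilates $V_0$.

**Case $b=0$.** Write $a=\sum_jr_jm_j$ with $m_j\in\mathbb Z^n$ and the reals $r_j$ linearly independent over $\mathbb Q$. Then $\sum r_j\,d\log z^{m_j}=d(a\cdot x)$. The periods of each $d\log z^{m_j}$ lie in $2\pi\sqrt{-1}\,\mathbb Z$, so they all vanish.

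A nonconstant rational function has a nonzero logarithmic period: restrict it to a curve and circle a zero on the smooth completion. Hence $z^{m_j}$ is constant. Then $m_j\cdot x$ is constant on $B\cap\Gamma$, and so on $B$. Thus $a\in\Lambda\otimes\mathbb R$, as required. In particular, $H$ projects onto $\Lambda^\perp$.

**General case.** Choose $(\mu^*,\nu^*)\in H$ with $\mu^*$ generic in $\Lambda^\perp$. Then $\mu_i^*=0$ exactly when $x_i$ is constant on $B$, and $\mu_i^*=\mu_l^*$ exactly when $x_i-x_l$ is constant.

Differentiating (11) gives $\sum b_i\,\omega_i\wedge\theta_i=0$. Contract this at the anchor with a tangent vector that maps to $(\mu^*,\nu^*)$. This shows that $H^\perp$ is invariant under the operator

$$(a,b)\mapsto\big((-b_i\nu_i^*)_i,\ (b_i\mu_i^*)_i\big),$$

whose entries at exponential neurons are zero.

Fix a Gaussian neuron $l$ with $y_l$ nonconstant, and let $I$ be the set of Gaussian $i$ with $\mu_i^*=\mu_l^*$. Take a polynomial $\pi$ that equals $1/\mu_l^*$ at $\mu_l^*$ and vanishes at all other values $\mu_i^*$. Substitute the operator into $X\pi(X)$ and apply the result to $(a,b)$. We obtain a vector of $H^\perp$ that is supported on $I$ and has the same entries $b_i$ there.

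For $i\in I$ we have $x_i=x_l-\gamma_i$ with $\gamma_i$ constant. Hence $z_i=e^{-\gamma_i}z_l$ and $\omega_i=\omega_l$ on $Z$. So (11) becomes $\sum_Ib_i\theta_i+a_0\omega_l=0$ for a constant $a_0$. In terms of the rational function $\psi=(\sum_Ib_iu_i-a_0)/z_l$, this reads

$$d\psi-2y_l\psi\,dy_l=\sum_{i\in I}b_ie^{-\gamma_i}\,dy_i,\qquad y_i^2=y_l^2+\gamma_i.$$

Thus $d\psi\wedge dy_l=0$, so $\psi$ is algebraic over $\mathbb C(y_l)$. Apply the normalized trace to $\mathbb C(y_l)$, which commutes with $d/dy_l$. If $\gamma_i\ne0$, then $y_l^2+\gamma_i$ is not a square, and $y_i$ has trace zero. If $\gamma_i=0$, then $y_i=s_iy_l$ with $s_i=\pm1$. The trace $\psi_0$ of $\psi$ is therefore a rational function of $y_l$ with

$$\psi_0'-2y_l\psi_0=\sum_{i\in I,\ \gamma_i=0}s_ib_i.$$

We conclude as in Liouville's proof that $E$ is not elementary. A pole of $\psi_0$ would give a pole on the left. A nonzero polynomial $\psi_0$ would give positive degree on the left. So $\psi_0=0$ and $\sum s_ib_i=0$.

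This holds for every nonconstant Gaussian neuron $l$, which means that $(0,b)$ annihilates $V_0$. It then annihilates $H$, so $(a,0)\in H^\perp$, and the first case applies. Hence $H=V_0$. The rank is constant on $B$, so the lemma follows. □

We now apply Proposition A.2 to the sets $R_k(\mathcal C)$. For assumption 1, take (4) with $m$ a signed unit vector and $c=m\cdot x$, and (5) with $c=y_i$. These force a real point to lie on $\Gamma$.

For assumption 2, Lemma A.3 shows that $W$ is the preimage of $V_0$ near each $c\in B$. It thus suffices to verify the equations of $V_0$ up to $O(t^{2k})$, where $t=|q-c|$. Increase $k$ until $\Lambda$ has a basis with entries bounded by $k$. Let $\mathcal C$ contain the values on $B$ of $\pm m\cdot x$ for this basis, and the values of all constant $y_i$.

- For $m$ in the basis, $m\cdot x$ differs from its value on $B$ by $O(t)$. Inequality (4) for $m$ and $-m$ gives $m\cdot\mu=O(t^{2k})$.
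- If $y_i$ is constant on $B$, then $\mu_i=O(t^{2k})$ by the first item. Inequality (5) gives $u_i-E(y_i)=O(t^{2k})$. Hence $\nu_i=O(t^{2k})$.
- If $y_i=sy_l$ on $B$, then $\mu_i-\mu_l=O(t^{2k})$. Inequality (6) gives $u_i-su_l=e^{\mu_l}(E(y_i)-sE(y_l))+O(t^{2k})$. Hence $\nu_i-s\nu_l=O(t^{2k})$.

So $R_k(\mathcal C)$ tracks $B$ to order $k$. □

### A.4 PROOF OF PROPOSITION 6.1

Use exponential neurons with $y=((v_1+v_2)/2,\,v_1,\,v_2)$ and $\sigma(y_i)=1-1/(1+z_i)$. Take (4) with $j=1$ and $c=0$. The vectors $m=\pm(2,-1,-1)$ give $z_1^2=z_2z_3$, and $m=(1,0,0)$ gives $z_1\ge2$. Write $z_2=\zeta^2$ and $z_3=\eta^2$ with $\zeta,\eta>0$, so that $z_1=\zeta\eta$. The relaxed output is

$$\delta+\frac{(\zeta-\eta)^2(\zeta\eta-1)}{(1+\zeta^2)(1+\eta^2)(1+\zeta\eta)}\ \ge\ \delta.$$

The true output equals $\delta$ on the diagonal, which proves the first claim.

At the input $(s,s)$, a neuron-wise relaxation allows the first neuron to take its lower bound $\sigma_l(s)$ while the others are exact. Certification therefore requires $0\le\sigma(s)-\sigma_l(s)\le\delta/2$ on $[1,2]$. For $\delta=0$, this makes $\sigma$ semialgebraic on an interval, which is false.

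With $b$ pieces and degree at most $D$, the points $(s,\sigma_l(s))$ are zeros of a polynomial of norm one and degree at most $b(D+1)$. If this degree stayed bounded along a sequence $\delta\to0$, a subsequence of these polynomials would converge to a nonzero polynomial vanishing on the graph of $\sigma$. This contradicts the transcendence of $\sigma$. □
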